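# Every Clique Number Is Needed, and Stars and Turán Graphs Suffice, for Constant-Degree Planted Subgraph Detection at Slowly Vanishing Density

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider testing $G(n,p)$ against the union of $G(n,p)$ with a random copy of an arbitrary graph $H=H_n$. Yu, Zadik and Zhang proved that for $p=\Omega(1)$ and constant $D$, one of two signed star counts achieves strong separation whenever some degree-$D$ polynomial does. We determine how many signed subgraph counts such a statement requires when $p$ tends to zero subpolynomially, and its growth rate when $p=n^{-\gamma}$.

If $p\to0$, $p=n^{-o(1)}$ and $D\ge4$ is constant, the number is exactly $\lfloor(3+\sqrt{8D+1})/2\rfloor$. For the lower bound we construct, for every $k\ge 3$, a planted graph that is detected by the signed $K_k$ count and by no signed count of a fixed graph with a different clique number. The matching family consists of the edge, one star, and one Turán graph for each clique number that $D$ edges allow. Its members have constant size but may have more than $D$ edges. If $p=n^{-\gamma}$ with $\gamma\in(0,1)$ fixed, the number is $D^{(1-\gamma)D}\exp(O_\gamma(D))$. We also show, for every $p$ and every deterministic $H$, that a diverging constant-degree advantage implies strong separation at the same degree.

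## 1. Introduction

Many testing problems on random graphs ask whether a given structure has been hidden in noise. The best known is planted clique [Jer92]. The following model treats all hidden structures at once. It was studied for recovery in [MNS+23] and for detection by Yu, Zadik and Zhang [YZZ24].

**Definition 1.1 (Planted subgraph detection).** Let $p=p_n\in(0,1)$, and let $H=H_n$ be a deterministic graph with at most $n$ vertices. The null distribution is $\mathbb Q=G(n,p)$. The planted distribution $\mathbb P$ is the law of the union of $G(n,p)$ with an independent, uniformly random copy of $H$ in $K_n$.

### Universal families of counts

Low-degree polynomials are a standard model of efficient tests [KWB19]. For $p=\Omega(1)$ and constant $D$, the results of [YZZ24] reduce this class to two statistics. Whatever $H$ is, if a degree-$D$ polynomial succeeds, then so does the signed edge count or the signed $D$-star count. In particular, success depends only on the degree sequence of $H$. Throughout, success means strong separation (Definition 2.1).

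### The case of vanishing density

The same paper shows that stars can fail at $p=n^{-\gamma}$, and asks which polynomials are optimal when $p=o(1)$. Its counterexample leaves room for a modest repair, such as adding cycles, bicliques and cliques to the list. We therefore ask three questions.

> *(Q1) How many signed counts are needed to match all degree-$D$ polynomials, for all $H$?*
>
> *(Q2) Which counts should they be?*
>
> *(Q3) Is success still determined by a few simple statistics of $H$?*

### Main Contributions (Informal)

The degree $D$ is constant in all our results.

- For $p\to0$ with $p=n^{-o(1)}$ and $D\ge4$, we find the minimum number of counts exactly. It is $\sqrt{2D}+O(1)$, however slowly $p$ decays. For $p=n^{-\gamma}$ with fixed $\gamma\in(0,1)$, it is $D^{(1-\gamma+o(1))D}$ as $D$ grows (Theorem 2.3).
- In the first regime, no clique number can be left out. For each $k\ge3$, some detectable $H$ is invisible to every fixed count whose clique number is not $k$ (Theorem 2.4). Moreover, the asymptotics of all $K_k$-free subgraph counts of $H$ do not determine detectability (Theorem 2.5).
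- In the same regime, stars and Turán graphs attain the lower bound (Theorem 3.2). Cliques together with triangle-free graphs do not suffice (Proposition 3.3).
- For every $p$, a diverging degree-$D$ advantage is equivalent to success at degree $D$ (Theorem 3.1). This was proved in [YZZ24] for $p=\Omega(1)$.

### Further comparison with previous work

Elimelech and Huleihel [EH25] give statistical and low-degree bounds for arbitrary planted graphs. Their bounds apply at all densities, and in sparse regimes they are tight for particular families. Dhawan, Mao and Wein [DMW23] find the low-degree threshold for a random dense planted subhypergraph. Chen and Li [CL26] study consequences of low-degree hardness for planted graphs in $G(n,c/n)$. Strong separation at growing degree is studied in [KM26, BW26]. Closest in spirit, Bangachev and Bresler [BB25] look for small universal sets of signed counts for testing block models against $G(n,1/2)$. To our knowledge, the size of a universal family for Definition 1.1 had not been determined for any $p=o(1)$.

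Our proofs borrow several ideas from extremal graph theory.

- Kernels built from quadratic forms, in which cliques have much larger density than other graphs, are due to Jagger, Šťovíček and Thomason [JŠT96] and to Jain, Michelen and Wei [JMW23]. Lemma 5.1 is a Gaussian variant of their finite-field constructions.
- Amplifying a small perturbation by tensor powers follows Sah, Sawhney, Tidor and Zhao [SSTZ20], who obtained normalized densities $\exp(-\#\text{triangles})$ in this way.
- The upper bound applies Zykov symmetrization [Zyk49] to the counted graph. For triangle-free graphs, a bound in terms of bicliques already follows from the reverse Sidorenko inequality of Sah, Sawhney, Stoner and Zhao [SSSZ18].
- Section 7.2 spreads edges evenly along a cycle, as in classical constructions of balanced graphs [RV86].

## 2. Main Results

**Definition 2.1 (Strong separation and advantage).** A polynomial $f=f_n$ in the edge indicators *strongly separates* $\mathbb P$ and $\mathbb Q$ if
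$$\frac{|\mathbb E_{\mathbb P}f-\mathbb E_{\mathbb Q}f|}{\sqrt{\max\{\operatorname{Var}_{\mathbb P}f,\operatorname{Var}_{\mathbb Q}f\}}}\to\infty .$$
Its *advantage* is $\mathrm{Adv}(f)=\mathbb E_{\mathbb P}f/\sqrt{\mathbb E_{\mathbb Q}f^2}$. The maximum advantage over polynomials of degree at most $D$ is $\mathrm{Adv}^{\le D}$.

### Signed subgraph counts

A *shape* is a graph with at least one edge and no isolated vertex, taken up to isomorphism. We write $v(S)$, $e(S)$ and $\mathrm{cl}(S)$ for its number of vertices, number of edges and clique number. A nonempty edge set is identified with the shape it spans. For $A\subseteq E(K_n)$ and a shape $S$, put
$$\chi_A(G)=\prod_{ij\in A}\frac{G_{ij}-p}{\sqrt{p(1-p)}},\qquad f_S=\sum_{A\cong S}\chi_A .$$
The $\chi_A$ form the orthonormal Fourier basis for $\mathbb Q$, and $f_S$ is the *signed count* of $S$.

**Definition 2.2 (Optimal family).** A finite set $\mathcal F$ of shapes, independent of $n$, is *$D$-optimal at $p$* if the following holds for every sequence $H_n$. Whenever some polynomial of degree at most $D$ strongly separates $\mathbb P$ and $\mathbb Q$, so does $f_{S_n}$ for some choice of $S_n\in\mathcal F$. Let $N(D,p)$ be the smallest size of such a family.

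Members of $\mathcal F$ may have more than $D$ edges, so our lower bounds hold against counts of any constant size. By [YZZ24], $N(D,p)\le2$ when $p=\Omega(1)$.

### 2.1 Main Result: The Size of an Optimal Family

Let $k_D=\lfloor(1+\sqrt{8D+1})/2\rfloor$, the largest $k$ with $\binom k2\le D$.

**Theorem 2.3.** *Let $D\ge4$ be a constant.*

*(a) If $p\to0$ and $p\ge n^{-1/(2k_D^2D^2)}$, then*
$$N(D,p)=k_D+1=\Big\lfloor\frac{3+\sqrt{8D+1}}2\Big\rfloor .$$

*(b) If $p=n^{-\gamma}$ for a fixed $\gamma\in(0,1)$, then*
$$\log N(D,p)=(1-\gamma)D\log D+O_\gamma(D).$$

Part (a) covers every $p\to0$ with $p=n^{-o(1)}$. Thus a bound on the number of counts that is independent of $D$ already fails at $p=1/\log\log n$.

### 2.2 Planted graphs that only one clique number can detect

The lower bound in (a) rests on the following construction. It works for every vanishing $p$ above the threshold for the appearance of $K_k$ in $G(n,p)$.

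**Theorem 2.4.** *Fix $k\ge3$, and suppose that $\Lambda:=\min\{1/p,\ np^{(k-1)/2}\}\to\infty$.*

*(a) There is a sequence $H_n$ for which $f_{K_k}$ strongly separates $\mathbb P$ and $\mathbb Q$, while $\mathrm{Adv}(f_S)\to0$ for every fixed shape $S$ with $\mathrm{cl}(S)\neq k$. More generally, for this sequence,*
$$|\mathbb E_{\mathbb P}f-\mathbb E_{\mathbb Q}f|=o\big(\sqrt{\operatorname{Var}_{\mathbb Q}f}\big)$$
*for every $f$ of bounded degree whose Fourier coefficients vanish on all edge sets of clique number $k$.*

*(b) For every fixed $T$ there are $c=c(k,T)>0$ and a sequence $H_n$ with the following property for large $n$. We have $\mathrm{Adv}(f_{K_k})\ge\Lambda^{c}$, and $\mathrm{Adv}(f_S)\le\Lambda^{-c}$ for all $S$ with $e(S)\le T$ and $\mathrm{cl}(S)\ne k$.*

For example, in (a) with $k=10$, counting $K_{10}$ succeeds while counting $K_9$ and $K_{11}$ both fail. Every constant-degree polynomial with $K_{10}$-free monomials fails as well.

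The next result addresses (Q3). Let $M_{S,H}$ be the number of injective homomorphisms from $S$ to $H$.

**Theorem 2.5.** *Fix $k\ge3$, and let $p\to0$ with $p=n^{-o(1)}$. There are sequences $H_n$ and $H_n'$ with $M_{S,H_n}/M_{S,H_n'}\to1$ for every fixed $K_k$-free shape $S$, such that $f_{K_k}$ achieves strong separation for $H_n$ and no constant-degree polynomial does so for $H'_n$.*

## 3. Characterization of the Optimal Tests

Our first positive result holds at every density.

**Theorem 3.1.** *For any $p=p_n\in(0,1)$, any sequence $H_n$ and any constant $D$, the following are equivalent.*

1. *Some polynomial of degree at most $D$ strongly separates $\mathbb P$ and $\mathbb Q$.*
2. *$\mathrm{Adv}^{\le D}\to\infty$.*
3. *For some connected shapes $S_n$ with at most $D$ edges, $f_{S_n}$ strongly separates $\mathbb P$ and $\mathbb Q$.*

It matters here that $H$ is deterministic. For a random planted graph, rare events can inflate the advantage [DMW23].

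Write $K_{j\times D}$ for the Turán graph with $j$ parts of size $D$.

**Theorem 3.2.** *Let $D\ge4$ be a constant, let $k=k_D$, and suppose $n^{-1/(2k^2D^2)}\le p\le1/2$. Then the following $k+1$ shapes form a $D$-optimal family:*
$$K_2,\qquad K_{1,16kD},\qquad K_{2\times D},\ K_{3\times D},\ \dots,\ K_{k\times D}.$$

Two natural simplifications of this family are impossible.

**Proposition 3.3.** *Let $p\to0$ with $p=n^{-o(1)}$.*

*(a) No family consisting of cliques and triangle-free shapes is $5$-optimal.*

*(b) The complete multipartite shapes with at most $23$ edges do not form a $23$-optimal family.*

## 4. Getting Started for Proof Sections

Set $r=(1-p)/p$, and let $n_{(v)}$ denote the falling factorial. Define
$$a(S)=a_H(S)=\frac{M_{S,H}\,r^{e(S)/2}}{n^{v(S)/2}} .$$
For a disjoint union, $a(S_1\sqcup S_2)\le a(S_1)a(S_2)$. We write $F\subsetneq S$ if $F$ is spanned by a nonempty proper subset of $E(S)$. Constants $C$ may depend on the shapes involved, but not on $n$, $p$ or $H$.

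We sometimes *diagonalize* in the following sense. Suppose that for each $T$, a requirement indexed by $T$ can be met for all $n\ge n_T$, where $n_T$ is increasing. We then meet the $T$-th requirement for $n_T\le n<n_{T+1}$.

### 4.1 Moments of signed counts

The first lemma collects formulas from [YZZ24].

**Lemma 4.1.** *For a fixed shape $S$ with $v$ vertices,*
$$\mathbb E_{\mathbb Q}f_S=0,\qquad \operatorname{Var}_{\mathbb Q}f_S=\frac{n_{(v)}}{|\mathrm{Aut}\,S|},\qquad \mathbb E_{\mathbb P}f_S=\frac{a(S)\,n^{v/2}}{|\mathrm{Aut}\,S|}.$$
*For constant $D$, we have $(\mathrm{Adv}^{\le D})^2=1+(1+o(1))\sum_{e(S)\le D}a(S)^2/|\mathrm{Aut}\,S|$. If the nonconstant Fourier terms of $f$ lie on copies of shapes in a fixed finite set $\mathcal G$, then*
$$|\mathbb E_{\mathbb P}f-\mathbb E_{\mathbb Q}f|^2\le(1+o(1))\operatorname{Var}_{\mathbb Q}f\cdot\sum_{S\in\mathcal G}a(S)^2. \tag{1}$$

*Proof.* Given the planted copy, $\chi_A$ has mean $r^{|A|/2}$ if $A$ lies in that copy, and mean $0$ otherwise. Hence $\mathbb E_{\mathbb P}\chi_A=r^{e(S)/2}M_{S,H}/n_{(v)}$ for $A\cong S$. There are $n_{(v)}/|\mathrm{Aut}\,S|$ such sets $A$. All claims now follow from orthonormality and Cauchy–Schwarz. ∎

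The next lemma bounds the planted variance using only smaller shapes.

**Lemma 4.2.** *For every $p\in(0,1)$, every $H$ and every shape $S$,*
$$\operatorname{Var}_{\mathbb P}f_S\le Cn^{v(S)}\Big(1+\sum_{F\subsetneq S}a(F)^2\Big).$$
*Consequently, $f_{S_n}$ achieves strong separation if $S_n$ ranges over a finite set, $a(S_n)\to\infty$, and $a(F)=o(a(S_n))$ uniformly over $F\subsetneq S_n$.*

*Proof.* Since $f_S$ is invariant under vertex permutations, we may fix the position of $H$ in $K_n$. Then $\chi_{\{ij\}}=\sqrt r$ for the edges of $H$. The other single-edge characters are independent, with mean $0$ and variance $1$.

For $R\subseteq E(K_n)\setminus E(H)$, let $\nu(R)$ be the number of $A\cong S$ with $A\setminus E(H)=R$. Then $f_S=\sum_R r^{(e(S)-|R|)/2}\nu(R)\chi_R$, so
$$\operatorname{Var}_{\mathbb P}f_S=\sum_{R\ne\emptyset}r^{e(S)-|R|}\,\nu(R)^2. \tag{2}$$
The terms with $|R|=e(S)$ contribute at most $n^{v(S)}$.

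For the other terms, write $\nu(R)=\sum_{F\subsetneq S}\nu_F(R)$ according to the shape $F$ of $A\cap E(H)$. Here $e(F)=e(S)-|R|$. Given $R$, the set $A$ is determined by $A\cap E(H)$, so $\nu_F(R)\le M_{F,H}$. A copy of $F$ extends to at most $Cn^{v(S)-v(F)}$ copies of $S$, so $\sum_R\nu_F(R)\le CM_{F,H}n^{v(S)-v(F)}$. Therefore
$$\sum_Rr^{e(F)}\nu_F(R)^2\le Cr^{e(F)}M_{F,H}^2\,n^{v(S)-v(F)}=Cn^{v(S)}a(F)^2 .$$
The bound follows from $\nu(R)^2\le C\sum_F\nu_F(R)^2$. The last claim then follows from Lemma 4.1. ∎

### 4.2 Proof of Theorem 3.1

Statement 3 trivially implies statement 1, and statement 1 implies statement 2 by Lemma 4.1.

Assume statement 2. Let $B_n$ be the maximum of $a(S)$ over connected shapes with at most $D$ edges. Lemma 4.1 and submultiplicativity give $B_n\to\infty$. Choose any $\lambda=\lambda_n\to\infty$ with $\lambda^{D^2}\le B_n$.

Let $S_n$ be a connected shape with the fewest edges among those satisfying $a(S)\ge\lambda^{e(S)^2}$. Such a shape exists and has at most $D$ edges. If $F\subsetneq S_n$ has components $F_i$, minimality gives
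$$a(F)\le\prod_i\lambda^{e(F_i)^2}\le\lambda^{e(F)^2}\le a(S_n)/\lambda. \tag{3}$$
Lemma 4.2 now yields statement 3. ∎

## 5. Proof of the Clique Number Lower Bound

### 5.1 Proof Strategy

A random graph with $\sqrt n$ vertices and density $r^{-1/2}$ has $\mathbb E\,a(S)\approx1$ for every shape $S$. Planting it puts all counts at their threshold simultaneously. We tilt its edge probabilities so that $a(S)$ is multiplied by a prescribed factor for each $j$-clique in $S$. We then penalize edges, reward $k$-cliques, and heavily penalize $(k+1)$-cliques.

The tilt takes large values, so it is admissible only when $r^{-1/2}$ is small. This is where $p\to0$ is used.

### 5.2 Key Lemmas

A *kernel* is a bounded symmetric measurable function $W:\Omega^2\to\mathbb R$, where $\Omega$ is a probability space. Put
$$t(S,W)=\mathbb E\prod_{uv\in E(S)}W(x_u,x_v),$$
with independent points $x_u\in\Omega$. The tensor product is defined on the product space by $(W\otimes W')((x,x'),(y,y'))=W(x,y)W'(x',y')$. It satisfies $t(S,W\otimes W')=t(S,W)\,t(S,W')$. Let $\kappa_j(S)$ be the number of $j$-cliques in $S$, so that $\kappa_2(S)=e(S)$.

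**Lemma 5.1.** *For each $k\ge3$ there is $c_k>0$ with the following property. For either choice of sign, there are kernels $g_L$ with $|g_L|\le1$ such that, as $L\to\infty$,*
$$t(K_k,g_L)=\pm(c_k+o(1))L^{-4},\qquad t(F,g_L)=O_F(L^{-8})\quad\text{for every shape }F\ne K_k .$$

**Lemma 5.2.** *For any reals $b_2,\dots,b_m$ there are nonnegative kernels $W_L$ such that, for every shape $S$,*
$$t(S,W_L)\to\exp\Big(\sum_{j=2}^mb_j\kappa_j(S)\Big)\qquad(L\to\infty).$$

**Lemma 5.3.** *Let $W$ be a kernel with $0\le W\le B$, where $1\le B\le\sqrt r$. Form a random graph $H$ on $s=\lfloor\sqrt n\rfloor$ vertices by drawing independent points $x_i\in\Omega$ and then joining each pair $i,j$ independently with probability $W(x_i,x_j)/\sqrt r$. For a shape $S$ with $v$ vertices,*
$$\mathbb E\,a_H(S)=\frac{s_{(v)}}{n^{v/2}}\,t(S,W).$$
*If $np^{(v-1)/2}\ge1$, then also $\operatorname{Var}a_H(S)\le CB^{2e(S)}\,(np^{(v-1)/2})^{-1/2}$, where $C$ depends only on $S$.*

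### 5.3 Proof of Theorem 2.4: Putting it all together

We begin with (b). Let $\mathcal G_T$ be the set of shapes with at most $T$ edges and clique number different from $k$. Apply Lemma 5.2 with
$$b_2=-1,\qquad b_k=\tbinom k2+1,\qquad b_{k+1}=-2^Tb_k,$$
and all other $b_j$ equal to zero.

The exponent $\sum_jb_j\kappa_j(S)$ equals $1$ for $S=K_k$. For $S\in\mathcal G_T$ it is at most $-e(S)\le-1$. This is clear if $\mathrm{cl}(S)<k$. If $\mathrm{cl}(S)>k$, it follows from $\kappa_{k+1}(S)\ge1$ and $\kappa_k(S)\le2^T$. Fixing a large $L$, we obtain a kernel $W$ with $0\le W\le B$ for some $B=B(k,T)\ge2$, and
$$t(K_k,W)\ge2,\qquad t(S,W)\le\tfrac12\quad(S\in\mathcal G_T).$$

Let $\ell=\lfloor\log\Lambda/(8k^2\log B)\rfloor$, which tends to infinity. The kernel $W^{\otimes\ell}$ is bounded by $B^\ell\le\Lambda^{1/(8k^2)}$, and this is at most $\sqrt r$ for large $n$. Sample $H$ from $W^{\otimes\ell}$ as in Lemma 5.3. Then
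$$\mathbb E\,a(K_k)\ge(1-o(1))2^\ell,\qquad \operatorname{Var}a(K_k)\le C\Lambda^{1/8-1/2},\qquad \mathbb E\,a(S)\le2^{-\ell}\quad(S\in\mathcal G_T).$$
By the inequalities of Chebyshev and Markov, with probability $1-o(1)$,
$$a(K_k)\ge2^{\ell/2}\qquad\text{and}\qquad a(S)\le2^{-\ell/2}\quad\text{for all }S\in\mathcal G_T.$$
Let $H_n$ be such an outcome. Since $\mathrm{Adv}(f_S)=\Theta(a(S))$ and $\ell=\Theta(\log\Lambda)$, this proves (b).

For (a), diagonalize over the requirements "$a(K_k)\ge T$, and $a(S)\le1/T$ for all $S\in\mathcal G_T$". The resulting sequence has $a(K_k)\to\infty$, and $a(S)\to0$ whenever $\mathrm{cl}(S)\ne k$. Every $F\subsetneq K_k$ has clique number less than $k$, so $f_{K_k}$ achieves strong separation by Lemma 4.2. The remaining claims follow from (1). ∎

### 5.4 Proof of Key Lemmas

*Proof of Lemma 5.1.* Let $\Omega=\mathbb R^8$ with the standard Gaussian measure, and set
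$$g_L(x,y)=\cos\Big(\theta+\frac L2\big(|x|^2+|y|^2+2(k-1)\langle x,y\rangle\big)\Big).$$
Take $\theta=0$ for the plus sign and $\theta=\pi/\binom k2$ for the minus sign.

For $\sigma\in\{\pm1\}^{E(F)}$, define a symmetric matrix $Q^\sigma$ indexed by $V(F)$ by
$$Q^\sigma_{uu}=\sum_{v:\,uv\in E(F)}\sigma_{uv},\qquad Q^\sigma_{uv}=(k-1)\sigma_{uv}\quad(uv\in E(F)),$$
with all other entries zero. Write each cosine as the average of two complex exponentials. The eight coordinates are independent, so with $Z$ a standard Gaussian vector in $\mathbb R^{V(F)}$,
$$t(F,g_L)=2^{-e(F)}\sum_\sigma \exp\Big(i\theta\sum_{uv}\sigma_{uv}\Big)\Big(\mathbb E\exp\big(\tfrac{iL}2Z^{\top}Q^\sigma Z\big)\Big)^8 .$$
By diagonalizing $Q^\sigma$, the eighth power equals $\prod_\lambda(1-iL\lambda)^{-4}$, where $\lambda$ runs over the eigenvalues. It is therefore $O(L^{-4\operatorname{rank}Q^\sigma})$. Since $Q^\sigma\ne0$, it remains to find the cases of rank one.

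Suppose $Q^\sigma=\epsilon zz^\top$ with $\epsilon=\pm1$. Every row is nonzero because $F$ has no isolated vertex. Hence every $z_u$ is nonzero, every off-diagonal entry is nonzero, and $F$ is a clique $K_j$. We cannot have $j=2$, since then $\det Q^\sigma=1-(k-1)^2\ne0$.

For $j\ge3$, the equations $|z_uz_v|=k-1$ force $z_u=\sqrt{k-1}\,\xi_u$ with $\xi_u=\pm1$. Thus $\sigma_{uv}=\epsilon\xi_u\xi_v$. Comparing diagonal entries gives
$$k-1=\xi_u\sum_v\xi_v-1\qquad\text{for every }u.$$
So all the $\xi_u$ are equal, $j=k$, and $\sigma$ is constant.

Conversely, each of the two constant sign patterns on $K_k$ gives $\pm(k-1)$ times the all-ones matrix. Its only nonzero eigenvalue is $\pm k(k-1)$. Hence
$$t(K_k,g_L)=(1+o(1))\,2^{1-\binom k2}\cos\Big(\theta\tbinom k2\Big)\big(k(k-1)L\big)^{-4},$$
and every other shape has density $O(L^{-8})$. ∎

*Proof of Lemma 5.2.* By taking tensor products, it suffices to treat a single nonzero $b_j$. For $j=2$, use the constant kernel $\exp(b_2)$. For $j\ge3$, take $g_L$ from Lemma 5.1 for $K_j$, with the sign of $b_j$. Then $1+g_L\ge0$, and expanding the product gives
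$$t(S,1+g_L)=1+\sum_{\emptyset\neq A\subseteq E(S)}t(A,g_L)=1+\operatorname{sgn}(b_j)\,c_j\kappa_j(S)L^{-4}+o(L^{-4}).$$
Let $W_L$ be the tensor power of $1+g_L$ with exponent $\lfloor|b_j|L^4/c_j\rfloor$. ∎

*Proof of Lemma 5.3.* Write $M_{S,H}$ as a sum of indicators over injections $V(S)\to[s]$. Each has mean $r^{-e(S)/2}t(S,W)$, which gives the expectation.

Injections with disjoint images have independent indicators. For $1\le j\le v$, at most $Cn^{v-j/2}$ pairs of injections have images sharing exactly $j$ vertices. Such a pair shares at most $j(v-1)/2$ edges. So both indicators equal $1$ with probability at most $B^{2e(S)}r^{-e(S)+j(v-1)/4}$. After normalizing,
$$\operatorname{Var}a_H(S)\le CB^{2e(S)}\sum_{j=1}^v\big(nr^{-(v-1)/2}\big)^{-j/2}.$$
The claim follows from $1/r\ge p$. ∎

### 5.5 Proofs of Theorem 2.5 and Proposition 3.3

In this subsection $p\to0$ and $p=n^{-o(1)}$. For a fixed nonnegative kernel $W$, Lemma 5.3 shows that $a_H(S)\to t(S,W)$ in probability for every $S$. Applying this to the kernels of Lemma 5.2 and diagonalizing, we obtain, for any fixed $b_2,\dots,b_m$, a sequence $H_n$ with
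$$a_{H_n}(S)\to\exp\Big(\sum_jb_j\kappa_j(S)\Big)\qquad\text{for every shape }S. \tag{4}$$

*Proof of Theorem 2.5.* Given $T$, use (4) with $(b_2,b_k)=(-T,\,T(\binom k2+1))$ to obtain $H$, and with $(b_2,b_k)=(-T,0)$ to obtain $H'$. For large $n$, the following hold:

- $a_H(K_k)\ge T$;
- $a_{H'}(S)\le2\exp(-T)$ for all $S$ with $e(S)\le T$;
- $|M_{S,H}/M_{S,H'}-1|\le1/T$ for all $K_k$-free $S$ with $e(S)\le T$.

Diagonalize over $T$. Then $a_H(K_k)\to\infty$, while $a_H(F)\to0$ for $F\subsetneq K_k$. So Lemma 4.2 gives strong separation for $H$. For $H'$, inequality (1) rules out every constant-degree polynomial. ∎

*Proof of Proposition 3.3.* (a) Let $T$ bound the number of edges of the members of the family. For $\theta>0$, use (4) with $b_2=-3\theta$, $b_3=8\theta$ and $b_4=-8\theta\cdot2^T$. The exponent is at most $-\theta$ for every triangle-free shape and for every clique with at most $T$ edges. It equals $\theta$ for $K_4$ minus an edge, which has five edges and two triangles.

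Diagonalize with $\theta\to\infty$. Every member of the family fails by (1), while a degree-$5$ polynomial succeeds by Theorem 3.1.

(b) Plant $H=K_{s,s}$ with $s=\lfloor\sqrt n\,r^{-9/8}\rfloor$. Then $a(S)=\Theta(r^{e(S)/2-9v(S)/8})$ for bipartite $S$, and $a(S)=0$ otherwise. A biclique with at most $23$ edges has $e(S)/v(S)\le20/9<9/4$, so its count fails. The graph $K_{5,5}$ minus two edges has ratio $23/10>9/4$. Hence a degree-$23$ polynomial succeeds by Theorem 3.1. ∎

## 6. Proof of Characterization Theorem

We now prove Theorem 3.2. It is convenient to count all homomorphisms, so put
$$h(S)=\frac{\hom(S,H)\,r^{e(S)/2}}{n^{v(S)/2}} .$$
Then $a(S)\le h(S)$, and $h$ is multiplicative over components. Throughout this section, $k=k_D$.

### 6.1 Reduction to stars and Turán graphs

**Proposition 6.1.** *Every connected shape $S$ with at most $D$ edges satisfies*
$$h(S)\le\max\big\{1,\ h(K_2),\ h(K_{1,D}),\ h(K_{2\times D}),\dots,h(K_{k\times D})\big\}^{(D+1)/2}.$$

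*Proof.* Let $\mathcal C$ be the set of shapes with at most $D+1$ vertices and clique number at most $k$. It contains every connected shape with at most $D$ edges. Let $\beta=\max_{S\in\mathcal C}h(S)^{1/v(S)}$. We may assume $\beta>1$. Call a shape *extremal* if it attains this maximum and has the fewest vertices among the shapes that do. By multiplicativity, extremal shapes are connected.

**Step 1: symmetrization.** For distinct nonadjacent vertices $x,y$ of $S$, let $S_{y\to x}$ be obtained by replacing the neighborhood of $y$ with that of $x$. This does not increase the clique number.

For a homomorphism $\phi$ from $S-x-y$ to $H$, let $g_x(\phi)$ be $r^{\deg(x)/2}n^{-1/2}$ times the number of common neighbors in $H$ of the images of the neighbors of $x$. Define $g_y$ in the same way. With one common normalizing factor $w$,
$$h(S)=w\sum_\phi g_xg_y,\qquad h(S_{y\to x})=w\sum_\phi g_x^2,\qquad h(S_{x\to y})=w\sum_\phi g_y^2 .$$
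Hence $h(S)^2\le h(S_{y\to x})\,h(S_{x\to y})$. If neither $x$ nor $y$ is adjacent to a leaf, neither new graph has an isolated vertex. In that case, if $S$ is extremal, then both new graphs are extremal.

**Step 2: some extremal shape is complete multipartite.** Suppose first that some extremal shape has a leaf. Choose an extremal $S$ and a vertex $z$ so that the number of leaves adjacent to $z$ is as large as possible. Let $x$ be one of these leaves.

If $S$ is not a star, it has a vertex $y$ other than $z$ and the leaves adjacent to $z$. Choose $y$ to be a leaf if possible. No two leaves of $S$ are adjacent, and if $y$ is not a leaf then all leaves are adjacent to $z$. So neither $x$ nor $y$ is adjacent to a leaf. Then $S_{y\to x}$ is extremal and has more leaves at $z$, a contradiction. Thus $S$ is a star.

Suppose instead that no extremal shape has a leaf. Call two vertices *twins* if their neighborhoods are equal, and choose an extremal $S$ with the most twin pairs. Assume that $x,y$ are nonadjacent and not twins, with twin classes of sizes $n_x\ge n_y$. Passing to $S_{y\to x}$ preserves all twin pairs that avoid $y$. The number of twins of $y$ rises from $n_y-1$ to at least $n_x$, a contradiction. So all nonadjacent pairs are twins, and $S$ is complete multipartite.

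**Step 3: the sizes of the parts.** We now have an extremal complete multipartite shape $K$. It has between $2$ and $k$ parts, each of size at most $D$. Vary the size $s$ of one part while keeping the others fixed. Then $h$ takes the form $w\sum_\phi g(\phi)^s$ with $g\ge0$, where $\phi$ runs over homomorphisms of the other parts. With $0^0=1$, this is convex on the integers $s\ge0$, and $s=0$ corresponds to deleting the part.

While there are at least three parts, we can therefore change any size other than $D$ to either $0$ or $D$ without decreasing $h$. If only two parts remain, we change each size to either $1$ or $D$ in the same way. The process ends at a shape $K'$ equal to $K_2$, $K_{1,D}$ or some $K_{j\times D}$ with $2\le j\le k$.

It follows that $\beta^2\le h(K)\le h(K')$. Since $h(S)\le\beta^{D+1}$ for all $S\in\mathcal C$, the proof is complete. ∎

### 6.2 Proof of Theorem 3.2

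Put $\tau=16kD$ and $\varepsilon=1/\tau$. Note that $1\le r\le n^{1/(2k^2D^2)}$. Writing $d_u$ for the degrees of $H$, we have
$$h(K_{1,s})=n^{-1/2}\sum_u\big(d_u\sqrt{r/n}\big)^s .$$
Hölder's inequality gives, for $1\le s\le\tau$,
$$h(K_{1,s})\le h(K_2)^{\theta}\,h(K_{1,\tau})^{1-\theta},\qquad\theta=\frac{\tau-s}{\tau-1}. \tag{5}$$
Also $M_{K_{1,\tau},H}=\sum_u(d_u)_{(\tau)}$, and $d^\tau\le2^\tau d_{(\tau)}+(2\tau)^\tau$ for every integer $d\ge0$. Therefore
$$h(K_{1,\tau})\le2^\tau a(K_{1,\tau})+Cn^{1/2}(r/n)^{\tau/2}=2^\tau a(K_{1,\tau})+o(1). \tag{6}$$

Suppose that some polynomial of degree at most $D$ achieves strong separation. Set
$$\sigma=\max\{h(K_2),h(K_{1,\tau})\},\qquad \mu=\max\{\sigma,h(K_{2\times D}),\dots,h(K_{k\times D})\}.$$
By Section 4.2, the maximum of $a(S)$ over connected shapes with at most $D$ edges diverges. By (5), $h(K_{1,D})\le\sigma$. Proposition 6.1 then gives $\mu\to\infty$. We divide the indices $n$ into two cases and prove strong separation along each.

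**Case 1: $\sigma\ge\min\{\mu,n^\varepsilon\}$.** Along these indices, $\sigma\to\infty$. If $a(K_2)=h(K_2)\ge\sqrt\sigma$, choose $S_n=K_2$.

Otherwise $\sigma=h(K_{1,\tau})$, and we choose $S_n=K_{1,\tau}$. By (6), $a(S_n)=\Omega(\sigma)$. Every $F\subsetneq S_n$ is a smaller star, so (5) gives $a(F)\le\sigma^{1-1/(2\tau)}$. With either choice, Lemma 4.2 applies.

**Case 2: $\sigma<\min\{\mu,n^\varepsilon\}$.** Choose $S_n=K=K_{j\times D}$ with $h(K)=\mu$, and let $v=v(K)$. Since $v\le kD$ and $e(K)\le k^2D^2/2$, we have
$$v\varepsilon\le1/16,\qquad r^{e(K)}\le n^{1/4}.$$

Let $\Delta$ be the maximum degree of $H$. The bound $\sigma<n^\varepsilon$ gives $e(H)\le n^{1+\varepsilon}$ and $(\Delta/\sqrt n)^\tau\le n$. Thus $\Delta\le n^{1/2+\varepsilon}$. Mapping a connected shape $U$ along a spanning tree, we obtain
$$\hom(U,H)\le2e(H)\Delta^{v(U)-2}\le2n^{(1/2+\varepsilon)v(U)}. \tag{7}$$

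Every non-injective homomorphism from $K$ factors through a connected shape with at most $v-1$ vertices. By (7),
$$h(K)-a(K)\le Cn^{-1/2+1/16+1/8}=o(1).$$
So $a(K)\to\infty$. By Lemma 4.1, it remains to prove that $\operatorname{Var}_{\mathbb P}f_K=O(n^v)$.

By (2), $\operatorname{Var}_{\mathbb P}f_K\le n^v+r^{e(K)}\Pi$. Here $\Pi$ is the number of pairs $(A,A')$ of copies of $K$ such that
$$R:=A\setminus E(H)=A'\setminus E(H)\qquad\text{and}\qquad\emptyset\ne R\ne A .$$
For such a pair, let $U=(A\cup A')\cap E(H)$, let $x=v(R)$, and let $b=|V(R)\cap V(U)|$. The copy $A$ is connected and has edges in both $R$ and $U$, so $b\ge1$. Both copies contain $V(R)$, so $v(U)\le2(v-x)+b\le2v$.

There are $O(1)$ isomorphism types of triples $(A,A',R)$. For each type, embed the components of $U$ in $H$ using (7), and then place the other $x-b$ vertices freely. This gives at most
$$Cn^{(1/2+\varepsilon)v(U)}\,n^{x-b}\le Cn^{v-b/2+2v\varepsilon}\le Cn^{v-3/8}$$
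pairs. Hence $\operatorname{Var}_{\mathbb P}f_K\le n^v(1+Cn^{-1/8})$, as required. ∎

## 7. Proof of Main Theorem

### 7.1 Slowly vanishing density

*Proof of Theorem 2.3(a).* Theorem 3.2 gives $N(D,p)\le k_D+1$. For the lower bound, let $\mathcal F$ be $D$-optimal.

For each $3\le k\le k_D$, the hypothesis of Theorem 2.4 holds, and $f_{K_k}$ has degree at most $D$. So $\mathcal F$ contains a shape of clique number exactly $k$. This accounts for $k_D-2$ members.

Three further planted graphs force three triangle-free members. In each case, success follows from Lemma 4.2 and failure from (1).

1. Let $H$ be a matching with $\lfloor n/2\rfloor$ edges. Then $a(K_2)\sim\sqrt r\to\infty$, so the edge count succeeds. Only matchings have $a(S)\ne0$. Hence $\mathcal F$ contains a matching.

2. Let $H$ be a star with $\lfloor n^{4/5}\rfloor$ edges. Then $a(K_2)\to0$ and $a(K_{1,2})\sim rn^{1/10}$, so $f_{K_{1,2}}$ succeeds. Only stars have $a(S)\ne0$. Hence $\mathcal F$ contains a star with at least two edges.

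3. Let $H=K_{s,s}$ with $s=\lfloor\sqrt{n/r}\,\log r\rfloor$. Then $a(S)=\Theta\big((\log r)^{v(S)}r^{(e(S)-v(S))/2}\big)$ for bipartite $S$, and $a(S)=0$ otherwise. This tends to $0$ for forests and to infinity for $C_4$, so $f_{C_4}$ succeeds. Hence $\mathcal F$ contains a bipartite shape with a cycle.

These three members are distinct, so $|\mathcal F|\ge k_D+1$. ∎

### 7.2 Polynomially small density

*Proof of Theorem 2.3(b).* Constants in this proof may depend on $\gamma$.

**Upper bound.** Suppose that some polynomial of degree at most $D$ succeeds. Choose $S_n$ as in Section 4.2, with the additional restriction $\lambda\le\log n$. Every $F\subsetneq S_n$ occurs in $H$, so (3) gives
$$r^{e(F)/2}n^{-v(F)/2}\le a(F)\le(\log n)^{D^2}.$$
For large $n$, this forces $\gamma e(F)\le v(F)$. Deleting one edge of $S_n$ shows that $v(S_n)\ge\gamma(e(S_n)-1)$, and this also holds when $S_n=K_2$. Hence the connected shapes with $e(S)\le D$ and $v(S)\ge\gamma(e(S)-1)$ form a $D$-optimal family.

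Each of these shapes is a tree on at most $D+1$ vertices together with at most $m_0=\lfloor(1-\gamma)D\rfloor+2$ further edges. There are $\exp(O(D))$ such trees up to isomorphism. The further edges can be chosen in at most
$$\sum_{m\le m_0}\binom{(D+1)^2}{m}\le\Big(\frac{3(D+1)^2}{m_0}\Big)^{m_0}=D^{(1-\gamma)D}\exp(O(D))$$
ways. This proves the upper bound.

**Lower bound.** Put $\rho=1/\gamma>1$. Call a shape $S$ *critical* if $e(S)>\rho v(S)$ and $e(F)\le\rho v(F)$ for all $F\subsetneq S$.

If we plant a critical shape $H=S$, then $a(S)\to\infty$, while $a(F)=O(1)$ for every other shape $F$. By Lemma 4.2 and (1), $f_S$ succeeds and every other count fails. So a $D$-optimal family contains every critical shape with at most $D$ edges. It remains to construct many of them, and we may assume that $D$ is large.

*Choice of parameters.* Choose an integer $v$ with $\gamma D-O(1)\le v\le\gamma(D-1)$. If $\rho$ is not an integer, require also that the fractional part of $\rho v$ is at least $1/2$. This is possible because, as $v$ increases, $\rho v$ moves around $\mathbb R/\mathbb Z$ in equal nonzero steps of length at most $1/2$. Set
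$$e_0=\lfloor\rho v\rfloor+1\le D,\qquad m=e_0-v=(1-\gamma)D+O(1),\qquad \beta=2m/v .$$
Let $s_i=\lfloor i\beta\rfloor-\lfloor(i-1)\beta\rfloor$. This sequence has period $v$, and its sum over a period is $2m$. Any $\ell$ consecutive terms sum to less than $\beta\ell+1$.

*A class of critical shapes.* Let $S$ be any simple graph consisting of the cycle $1,2,\dots,v$ and $m$ chords, with exactly $s_i$ chords at vertex $i$. We claim that $S$ is critical. It has $e_0>\rho v$ edges, and a proper subgraph on all $v$ vertices has at most $e_0-1\le\rho v$ edges.

Now let $X$ be a nonempty proper vertex subset, forming $j\ge1$ maximal arcs of the cycle. It spans $|X|-j$ cycle edges and fewer than $(\beta|X|+j)/2$ chords. Thus
$$e(S[X])<\frac{e_0}{v}|X|-\frac j2\le\rho|X|+(e_0-\rho v)-\frac12 .$$
If $\rho$ is not an integer, then $e_0-\rho v\le1/2$, so $e(S[X])<\rho|X|$. If $\rho$ is an integer, the right side is $\rho|X|+1/2$, and integrality gives $e(S[X])\le\rho|X|$. This proves the claim.

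*Counting them.* Let $d=\lceil\beta\rceil+2=O(1)$, which bounds all degrees, and let $b=d(d+1)$. Attach $s_i$ half-edges to vertex $i$, and order all $2m$ half-edges. Repeat the following step $m-b$ times. Take the first unpaired half-edge, and pair it with an unpaired half-edge at a different, currently nonadjacent vertex.

After $i$ steps there are at least $2(m-i)-b\ge m-i$ choices. We therefore obtain at least $m!/b!$ distinct partial pairings. Each set of chords arises from at most $(d!)^v$ of them.

Group the remaining $2b$ half-edges into pairs, and process the pairs one at a time. For a pair at vertices $x,y$, possibly equal, choose a chord $zw$ that avoids the closed neighborhoods of $x$ and $y$. Such a chord exists for large $D$, because at most $2b$ chords meet these neighborhoods. Replace $zw$ by $xz$ and $yw$.

The final graph is simple and has the required degrees. This repair changes $O(1)$ vertex pairs, so each final graph arises from at most $v^{O(1)}$ chord sets.

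Finally, a graph of maximum degree at most $d$ has at most $vd^{v}$ labelings in which $1,2,\dots,v$ is a Hamilton cycle. The number of isomorphism classes obtained is therefore at least
$$m!\exp(-O(D))=D^{(1-\gamma)D}\exp(-O(D)).\qquad∎$$

## 8. Conclusion and Future Directions

For $p\to0$ with $p=n^{-o(1)}$, the theorem of Yu, Zadik and Zhang extends once one Turán graph is added for each possible clique number, and no smaller family works. At $p=n^{-\gamma}$, every universal family of signed counts has size superexponential in $D$. Three questions remain open.

1. Theorem 2.3(a) applies to $p=n^{-\gamma}$ when $\gamma$ is at most a constant times $D^{-3}$. Critical shapes with at most $D$ edges exist only when $\gamma=\Omega(D^{-1/2})$. At what value of $\gamma$ does $N(D,n^{-\gamma})$ first exceed $k_D+1$?
2. How large must an optimal family be at slowly vanishing density if its members may have at most $D$ edges? Such a family exists by Theorem 3.1. By Proposition 3.3(b), it cannot always consist of complete multipartite shapes.
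3. Theorem 2.4 concerns constant degree. Up to what growing degree can all polynomials with $K_k$-free monomials be made to fail while the $K_k$ count succeeds?
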